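# Which Clients Bias Federated Learning for Mixed Regression?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which clients cause the error floor of FedX+clustering, the hard-clustering algorithm that Su, Xu, and Yang analyze for federated mixed regression. Existing bounds blame the clients with the least data. We show that for $k$ nearly orthonormal models, Gaussian features, and a constant noise level $\sigma$, the harmful clients are instead those of intermediate size. Clients with $O(\sqrt{\log k})$ points are harmless, even when they hold almost all of the data. So are clients whose size exceeds, by any fixed factor, the Shannon limit $2\log k/\log(1+\sigma^{-2})$. Clients between these two thresholds can prevent convergence to the truth from every initialization, however many clients there are. The upper threshold is sharp in its leading constant and the lower one in its order. The main tool is a bound on the share of mislabeled clients that one model estimate can attract.

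## 1 Introduction

Clustered federated learning fits $k$ models to a population of clients without knowing which client follows which model. The standard algorithm lets each client pick the current estimate, or *center*, that best fits its data, and then train that center locally [GCYR20]. Su, Xu, and Yang [SXY22] analyze this algorithm for mixed regression under the name FedX+clustering. They allow unbalanced local datasets, several local steps, and reuse of data across rounds.

They show that the error contracts from a warm start down to a floor. A client with $n$ points contributes to this floor through a bound $4ke^{-cn}$ on its probability of being mislabeled. The bound is worst for the smallest clients, and their theorem applies only if the clients with $O(1)$ points hold an $O(k^{-2})$ fraction of the data.

This raises a question that, to our knowledge, has not been asked: *for which local sample sizes does a client actually bias the algorithm?*

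We answer it for Gaussian features and models within $\epsilon$ of an orthonormal family, a class that includes random models in high dimension. Suppose that half of the data lie on large clients and half on clients with $n$ points each, and that there are enough clients. Let

$$n^*=\frac{2\log k}{\log(1+\sigma^{-2})}.$$

For fixed $a>0$ and small fixed $\epsilon>0$, the following holds as $k\to\infty$.

| Local size $n$ | Long-run error |
|---|---|
| $n\le c\sqrt{(\log k)/\epsilon}$ | vanishes for every model and every warm start |
| $C\sqrt{(\log k)/\epsilon}\le n\le(1-a)n^*$ | does not vanish for some model, from any initialization |
| $n\ge(1+a)n^*$ | vanishes for every model and every warm start |

Thus giving the clients more data can make the algorithm fail.

Heuristically, two effects compete. A small client is usually mislabeled, but it picks the best of $k$ fits to only $n$ points. Its residual, and hence its update, has size $k^{-\Theta(1/n)}$. On the other hand, a center that is longer than the others by $\epsilon$ attracts $e^{\Theta(\epsilon n)}$ times its fair share of the mislabeled clients. The product of the two factors crosses one at $n\asymp\sqrt{(\log k)/\epsilon}$.

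**Contributions.**

- We prove geometric convergence to a vanishing floor when every client is small or large (Theorem 1). Clients with $O(1)$ points may hold a $1-k^{-\Omega(1)}$ fraction of the data, compared with $O(k^{-2})$ in [SXY22].
- We prove matching failure results for intermediate sizes (Theorem 2). When $n$ is of order $\log k$ and at most $(1-a)n^*$, the failure occurs for every model in the class.

## 2 Related Work

**Local convergence for mixed regression:** With one point per client, alternating minimization is analyzed without noise in [YCS16]. The EM guarantee in [KC20] requires a signal-to-noise ratio $\tilde\Omega(k)$ and a warm start of relative radius $\tilde O(1/k)$. The federated analysis in [GCYR20] assumes balanced clients and fresh data in every round. The closest work is [SXY22], whose VC argument we reuse. These analyses need most of the data to be labeled correctly. Ours does not, although it assumes more about the features and the models.

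**Other algorithms:** Spectral and gradient methods that combine small and medium batches appear in [KSS+20, JSK+23]. With Gaussian features, the mixture can even be learned in total variation in polynomial time from single samples [DK25, CQW26]. Our negative results concern FedX+clustering and not the difficulty of the statistical problem.

**Hard assignment and coding:** The inconsistency of hard assignment for overlapping clusters is classical [BW78]. Recent work studies its bias on pure noise [BBH24] and its stagnation in high dimension [LSC+26]. Romanov, Bendory, and Ordentlich [RBO22] treat the centers of a Gaussian mixture as a codebook and show that its sample complexity changes at channel capacity. We borrow this viewpoint, and $n^*$ is Shannon's block length [Sha59]. The outward drift that we find is suggested by quantization theory, where optimal high-rate codebooks are more spread out than the source [Zad82]. We know of no earlier appearance of the threshold $\sqrt{\log k}$ or of the non-monotone dependence on the local sample size.

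## 3 Problem Formulation

There are $M$ independent clients. Client $i$ has a hidden label $z_i$, uniform on $[k]$, and observes

$$y_i=X_i\theta^*_{z_i}+\zeta_i\in\mathbb R^{n_i}.$$

Given $z_i$, the rows of $X_i\in\mathbb R^{n_i\times d}$ are i.i.d. $N(0,\Sigma_{z_i})$, where $\alpha I\preceq\Sigma_j\preceq\beta I$. The noise $\zeta_i\sim N(0,\sigma^2I)$ is independent, with $\sigma>0$. The sizes $n_i$ are deterministic. Let $N=\sum_in_i$ and $w_i=n_i/N$.

We call the model **$\epsilon$-orthonormal** if for every $z\in[k]$ there are orthonormal $e_1,\dots,e_k$, possibly depending on $z$, with

$$\|\Sigma_z^{1/2}\theta_l^*-e_l\|\le\epsilon\quad\text{for all }l\in[k].$$

In particular, $d\ge k$. For example, let $\operatorname{tr}\Sigma_z=d$ for all $z$, draw the $\theta^*_l$ independently from $N(0,I/d)$, and take $d\ge Ck/\epsilon^2$. With high probability the relevant Gram matrices are within $\epsilon$ of the identity in operator norm, and the polar decomposition gives the $e_l$.

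In each round of FedX+clustering, client $i$ selects $\hat z_i(\theta)=\arg\min_j\|y_i-X_i\theta_j\|$, breaking ties by the smallest index. It updates that center by $s$ gradient steps (FedAvg) or one proximal step (FedProx, for which $s=1$), with step size $\eta$. The server averages with weights $w_i$. By [SXY22, Lemma 1], a round is

$$\theta_{j,t+1}=\theta_{j,t}+\eta s\,\hat F_j(\theta_t),\qquad \hat F_j(\theta)=\sum_{i=1}^M w_i\,\mathbf 1\{\hat z_i(\theta)=j\}\,\frac1{n_i}X_i^\top P_i(y_i-X_i\theta_j).\tag{1}$$

Here $P_i=q(\eta X_iX_i^\top/n_i)$, where $q(x)=\frac1s\sum_{m=0}^{s-1}(1-x)^m$ for FedAvg and $q(x)=1/(1+x)$ for FedProx.

We use deterministic versions of the stability parameters of [SXY22]:

$$\gamma=\eta\beta\max_i\frac{(\sqrt{n_i}+3\sqrt{d+\log M})^2}{n_i},\qquad \kappa=\frac1{q(\gamma)}.$$

We assume $\gamma<1$ and $\kappa=O(1)$. Note that $\eta s\beta\le s\gamma\le\kappa$. With probability at least $1-e^{-d}$, every client satisfies $\eta\|X_i\|^2/n_i\le\gamma$. We may therefore replace $q(x)$ by $q(\min\{x,\gamma\})$ throughout, after which $\kappa^{-1}I\preceq P_i\preceq I$ always holds.

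The sampling error is measured by

$$\nu=\Big(dk\log k\sum_iw_i^2\Big)^{1/2},\qquad \xi=k\nu\log\frac e\nu,$$

and we assume $\nu\le1$. The quantity $\nu$ is the uniform deviation term $\sqrt{dk\log k\,(\chi^2(n)+1)/M}$ of [SXY22], whose theorem also requires $\xi$ to be small.

**Notations:** Fix $a\in(0,1/2]$, and call a client *large* if $n_i\ge(1+a)n^*$. Let $\operatorname{dist}(\theta,\theta^*)=\min_\pi\max_j\|\theta_{\pi(j)}-\theta_j^*\|$, where $\pi$ ranges over permutations. Let $\mathcal B(r)=\{\theta:\max_j\|\theta_j-\theta^*_j\|\le r\}$. The letters $c$ and $C$ denote sufficiently small and sufficiently large positive constants. They may change from line to line, and they depend only on $\sigma,\alpha,\beta,a$ and the bound on $\kappa$. We always assume $k\ge C$.

## 4 Main Results

### 4.1 Small and large clients are harmless

**Theorem 1.** *Let $1\le n_0\le c\log k/\log\log k$ and $\epsilon\le c\min\{1,(\log k)/n_0^2\}$, and let the model be $\epsilon$-orthonormal. Suppose that every client either has at most $n_0$ points or is large, and that the large clients hold a fraction $w>0$ of the data. Suppose also that*

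$$\delta\triangleq C\,\frac{k^{-c/n_0}+\xi}{w}\le\epsilon .$$

*Then with probability at least $1-Ce^{-d}$, for all $\theta_0$ with $\operatorname{dist}(\theta_0,\theta^*)\le\epsilon$ and all $t\ge0$,*

$$\operatorname{dist}(\theta_t,\theta^*)\le(1-c\eta sw/k)^t\,\epsilon+\delta .$$

**Remark 1** (Comparison to previous work)**.** For bounded $n_0$ and sufficiently many clients, the floor vanishes even if the large clients hold only a fraction $w=k^{-c/(2n_0)}$ of the data. The unspecified constant in the size requirement $n_i\gtrsim\log k$ that underlies [SXY22, Theorem 2] is replaced by the optimal one. As in that theorem, the guarantee is uniform over warm starts. For constant $\epsilon$, it can therefore follow their Phase 1 on the same data, under the conditions of their Theorem 1.

### 4.2 Intermediate clients are harmful

**Theorem 2.** *Suppose $\xi\le c$. In each case below, with probability at least $1-Ce^{-d}$, the conclusion holds for every initialization $\theta_0$, including $\theta_0=\theta^*$.*

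*(i) Suppose that all non-large clients have $a\log k\le n_i\le(1-a)n^*$, and that they hold at least a fraction $a$ of the data. For any $c$-orthonormal model,*

$$\limsup_{t\to\infty}\operatorname{dist}(\theta_t,\theta^*)\ge c .$$

*(ii) Let $n$ and $\epsilon$ satisfy*

$$n\le c\log k,\qquad C\Big(\frac{\log k}{n^2}+\frac{\log\log k}{n}\Big)\le\epsilon\le c.\tag{2}$$

*Suppose that all non-large clients have $n$ points, and that they hold at least a fraction $e^{-\sigma^2\epsilon n/7}$ of the data. Let $\Sigma_j=I$, $\theta^*_1=(1+\epsilon)e_1$, and $\theta_l^*=e_l$ for $l\ge2$, where the $e_l$ are orthonormal. Then*

$$\limsup_{t\to\infty}\operatorname{dist}(\theta_t,\theta^*)\ge c\epsilon .$$

In case (i), mislabeled clients inflate the centers on average. In case (ii), the longest center attracts so many of them that a vanishing fraction of the data can drive it away.

### 4.3 Analysis of the drift

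For a single client $(z,X,y)$ with $n$ points, define

$$F_j^{(n)}(\theta)=\mathbb E\Big[\mathbf 1\{\hat z(\theta)=j\}\frac1nX^\top P(y-X\theta_j)\Big].$$

The following lemma, proved in Appendix D, reduces both theorems to estimates of this drift.

**Lemma 1.** *Let the model be $1$-orthonormal. With probability at least $1-Ce^{-d}$, for all $j$ and all $\theta$ with $\operatorname{dist}(\theta,\theta^*)\le1$,*

$$\Big\|\hat F_j(\theta)-\sum_iw_iF_j^{(n_i)}(\theta)\Big\|\le C\xi/k .$$

The next four propositions describe the drift in four ranges of $n$. They are proved in Appendices B and C.

**Proposition 1** (Attraction)**.** *Let $n\ge(1+a)n^*$, let the model be $c$-orthonormal, and let $\theta\in\mathcal B(c)$. There are symmetric matrices $(\alpha/\kappa)I\preceq K_{j,n}\preceq\beta I$ such that*

$$\big\|kF_j^{(n)}(\theta)+K_{j,n}(\theta_j-\theta^*_j)\big\|\le k^{-c}.$$

**Proposition 2** (Absorption)**.** *Let $n\le c\log k/\log\log k$ and $\epsilon\le c\min\{1,(\log k)/n^2\}$. If the model is $\epsilon$-orthonormal and $\theta\in\mathcal B(\epsilon)$, then $\|kF_j^{(n)}(\theta)\|\le k^{-c/n}$.*

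**Proposition 3** (Inflation)**.** *Let $a\log k\le n\le(1-a)n^*$. If the model is $c$-orthonormal and $\theta\in\mathcal B(c)$, then $\sum_j\langle\theta_j,F_j^{(n)}(\theta)\rangle\ge c$.*

**Proposition 4** (Flooding)**.** *Assume (2). Let $\Sigma_j=I$, $\|\theta_1^*-e_1\|\le\epsilon$, and $\theta_l^*=e_l$ for $l\ge2$. If $\|\theta_1-(1+\epsilon)e_1\|\le c\epsilon$ and $\|\theta_l-e_l\|\le c\epsilon$ for all $l\ge2$, then*

$$k\langle\theta_1,F_1^{(n)}(\theta)\rangle\ge e^{\sigma^2\epsilon n/6}.$$

*Proof of Theorem 1.* Work on the event of Lemma 1, and relabel the true models so that $\theta_0\in\mathcal B(\epsilon)$. If $\theta_t\in\mathcal B(\epsilon)$, then (1) and Propositions 1 and 2 give

$$\theta_{j,t+1}-\theta_j^*=\Big(I-\frac{\eta s}k\sum_{i\text{ large}}w_iK_{j,n_i}\Big)(\theta_{j,t}-\theta_j^*)+\frac{\eta s}{k}\,O(k^{-c/n_0}+\xi).$$

Since $\eta s\beta\le\kappa\le k$, the matrix has norm at most $1-\lambda$, where $\lambda=\alpha\eta sw/(\kappa k)$. The last term has norm at most $\lambda\delta$. Thus $\theta_{t+1}\in\mathcal B(\epsilon)$, and the claim follows by induction. ∎

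*Proof of Theorem 2.* Work on the event of Lemma 1. Relabeling the centers only permutes the population drifts, so we may assume that $\theta_j$ is matched with $\theta^*_j$.

In case (i), let $c_0$ be the constant of Proposition 3. If $\operatorname{dist}(\theta,\theta^*)\le r$ for a small enough constant $r$, then Propositions 1 and 3 give

$$\sum_j\langle\theta_j,\hat F_j(\theta)\rangle\ge ac_0-C(r+k^{-c}+\xi)\ge ac_0/2 .$$

By (1), a round started at such a point increases $\sum_j\|\theta_j\|^2$ by at least $\eta sac_0$. This sum is bounded on the set $\{\operatorname{dist}(\theta,\theta^*)\le r\}$, so no trajectory stays there from some time on.

In case (ii), if $\operatorname{dist}(\theta,\theta^*)\le c\epsilon$, then $\theta_1$ is the longest center. Propositions 1 and 4 give

$$k\langle\theta_1,\hat F_1(\theta)\rangle\ge e^{\sigma^2\epsilon n/42}-C\ge1 .$$

Hence a round increases $\max_j\|\theta_j\|^2$ by at least $2\eta s/k$, and we conclude in the same way. ∎

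**Remark 2.** The last display also holds when $\theta_1^*=e_1$ and $\theta=((1+\epsilon)e_1,e_2,\dots,e_k)$. So under (2), a round can increase the error of an $\epsilon$-accurate warm start even for exactly orthonormal models.

### 4.4 The two thresholds

**Theorem 3.** *Fix $0<\epsilon\le c$ and let $k\to\infty$ with $\xi\to0$. Suppose that half of the data lie on large clients and half on clients with $n=n(k)$ points. The following statements hold with probability tending to one.*

1. *Let $n\le c\sqrt{(\log k)/\epsilon}$ or $n\ge(1+a)n^*$. For any $\epsilon$-orthonormal model, $\limsup_t\operatorname{dist}(\theta_t,\theta^*)=o(1)$, uniformly over all $\theta_0$ with $\operatorname{dist}(\theta_0,\theta^*)\le\epsilon$.*
2. *Let $C\sqrt{(\log k)/\epsilon}\le n\le(1-a)n^*$. For the $\epsilon$-orthonormal model of Theorem 2(ii), $\limsup_t\operatorname{dist}(\theta_t,\theta^*)\ge c\epsilon$ for all $\theta_0$.*

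*Proof.* Part 1 is Theorem 1 with $n_0=n$ or $n_0=1$, respectively. For part 2, let $c_0$ be the constant in (2). Use Theorem 2(ii) if $n\le c_0\log k$. Otherwise use Theorem 2(i) with $a$ replaced by $\min\{a,c_0\}$. ∎

By Theorem 1, the failure in part 2 is repaired if each intermediate client discards all but one of its points and the step size is adjusted accordingly.

We do not treat the window $n=(1+o(1))n^*$, populations consisting only of small clients, or models far from orthonormal. We have also not optimized the dependence of $\xi$ on $k$.

## Appendix A. The competition for one client

### A.1 Normalization and standard estimates

Fix an $\epsilon$-orthonormal model, a point $\theta\in\mathcal B(\epsilon)$, and a client with $n$ points. In Appendices A–C, probabilities are conditional on the client's label $z$. Write $X=Z\Sigma_z^{1/2}$, where $Z$ is a standard Gaussian matrix, and let $(e_l)$ be the orthonormal family associated with $z$. Put

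$$v_l=e_z+\Sigma_z^{1/2}(\theta_l-\theta_z^*),\quad u_l=v_l-e_l,\quad g_l=Ze_l,\quad G_l=Zv_l,\quad Y=g_z+\zeta .$$

The residuals are $R_l\triangleq y-X\theta_l=Y-G_l$. Let $D=\min_l\|R_l\|$. Ties have probability zero.

We have $\|u_l\|\le(2+\sqrt\beta)\epsilon$. Below, $r$ is any number with $\max_l\|u_l\|\le r$ and $k^{-1/4}\le r\le c$. Unless stated otherwise, we take $r=\max\{(2+\sqrt\beta)\epsilon,k^{-1/4}\}$.

Let $\varphi$ be the standard Gaussian density on $\mathbb R^n$, and let $\mu(Y,t)=\int_{B(Y,t)}\varphi$ be the measure of the ball of radius $t$ around $Y$. Let $\bar\sigma=\sigma/\sqrt{1+\sigma^2}$, so that $\bar\sigma^{n^*}=1/k$. We use the following facts.

**(F1)** By the formula for the volume of a ball,

$$(ct/\sqrt n)^ne^{-\|Y\|^2-t^2}\le\mu(Y,t)\le(Ct/\sqrt n)^n.$$

The upper bound also holds for $N(m,b^2I)$ whenever $b\ge c$.

**(F2)** Let $Q\ge n$ and $0\le\tau\le c$. Suppose $\|x\|\le C\sqrt Q$, $\|m\|\le C\tau\sqrt Q$, and $|b-1|\le C\tau$. Then the density of $N(m,b^2I)$ at $x$ is $e^{O(\tau Q)}\varphi(x)$.

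**(F3)** Let $Q=n+\|\zeta\|^2+\operatorname{tr}(ZAZ^\top)$, where $A\succeq0$ is deterministic and $\operatorname{tr}A\le C$. The chi-square moment generating function gives $\mathbb Ee^{\lambda Q}\le e^{C\lambda n}$ for $0\le\lambda\le c$. Truncating at $Cn\log k$ then gives, for every event $E$,

$$\mathbb E[\mathbf 1_EQ]/n\le C\,\mathbb P(E)\log k+k^{-10}.$$

For fixed $u$ with $\|u\|\le C$, both $\sqrt n\|Zu\|$ and $\|Zu\|\|R_j\|$ are at most a constant times such a $Q$.

**(F4)** A cap of angle $\vartheta\le\pi/2$ in the unit sphere of $\mathbb R^n$, $n\ge 2$, has normalized area between $cn^{-1/2}\sin^{n-1}\vartheta$ and $\sin^{n-1}\vartheta$.

**(F5)** If $n=O(\log k)$, then $\|P-pI\|\le k^{-1/3}$ with probability at least $1-k^{-20}$, where $p=q(\eta\operatorname{tr}\Sigma_z/n)\in[1/\kappa,1]$.

To verify (F5), note that Bernstein's inequality and a net give $\|XX^\top-(\operatorname{tr}\Sigma_z)I\|\le C\sqrt{d\log k}$ with that probability, while $\operatorname{tr}\Sigma_z\ge\alpha d$ and $d\ge k$. Moreover, $q(x)$ is nonincreasing and $xq(x)$ is nondecreasing, so $|\log q(x)-\log q(x')|\le|\log x-\log x'|$.

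We also use the following case of the Gaussian Hölder inequality [CDP15, Theorem 1]. Let $(W_1,\dots,W_m)$ be centered and jointly Gaussian, with block covariance $T\preceq b\operatorname{diag}(T_{11},\dots,T_{mm})$. Then for Borel sets $A_l$,

$$\mathbb P(W_l\in A_l\text{ for all }l)\le\prod_l\mathbb P(W_l\in A_l)^{1/b}.\tag{3}$$

### A.2 The winning residual is small

The Gram matrix of the $v_l$ can have eigenvalues of order $r^2k$, so the $G_l$ may be far from independent. We first condition on the directions that cause this.

**Lemma 2.** *There is a variable $Q$ as in (F3) and an event $\mathcal G$ of probability at least $1-k^{-20}$ on which*

$$\mu(Y,D)\le\frac{C\log k}{k}e^{CrQ}\qquad\text{and}\qquad D\le C\sqrt n\Big(\frac{e^{9Q}\log k}{k}\Big)^{1/n}.\tag{4}$$

*Proof.* The matrix $U=[u_1,\dots,u_k]$ has $\|U\|_F^2\le r^2k$, so at most $r^2k$ of its singular values exceed $1$. Let $\Pi$ project onto the span of the corresponding left singular vectors together with $e_z$ and $u_z$. Its rank is at most $r^2k+2\le2r^2k$. Hence $L=\{l:\|\Pi e_l\|\le2r\}$ has at least $k/2$ elements.

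For $l\in L$ we have $\|\Pi v_l\|\le3r$, and $\tilde v_l=(I-\Pi)v_l$ has norm within $4r$ of $1$. Since $\|(I-\Pi)U\|\le1$, the Gram matrix of these $\tilde v_l$ is at most $4I$, and hence at most $5$ times its diagonal.

Define

$$Q=n+\|\zeta\|^2+\|g_z\|^2+\frac{\|Zu_z\|^2}{r^2}+\frac1{r^2k}\sum_{l\in L}\|Z\Pi v_l\|^2 .$$

This has the form in (F3) with $\operatorname{tr}A\le11$. Also $\|Y\|\le2\sqrt Q$ and $D\le\|R_z\|=\|\zeta-Zu_z\|\le2\sqrt Q$.

Condition on $(\zeta,Z\Pi)$. This fixes $Y$ and $Q$ and is independent of the vectors $Z\tilde v_l$. At least $k/4$ indices $l\in L$ satisfy $\|Z\Pi v_l\|\le2r\sqrt Q$. Set $\mu_0=C_1e^{C_1rQ}(\log k)/k$ for a large constant $C_1$.

If $\mu(Y,2\sqrt Q)\le\mu_0$, the first inequality in (4) holds. Otherwise choose $t\le2\sqrt Q$ with $\mu(Y,t)=\mu_0$. By (F2), for each of the indices above, $G_l=Z\Pi v_l+Z\tilde v_l$ lies in $B(Y,t)$ with probability at least $C_1(\log k)/k$. By (3) with $b=5$, they all miss this ball with probability at most $k^{-C_1/20}\le k^{-20}$. This proves the first inequality.

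The second inequality follows because (F1) gives $\mu(Y,D)\ge(cD/\sqrt n)^ne^{-8Q}$. ∎

### A.3 No wrong center wins much more than its share

**Lemma 3.** *Let $j\ne z$ and $Z'=Z(I-e_je_j^\top)$. For every event $B$ determined by $(\zeta,Z')$ and every $x\ge0$,*

$$\mathbb P(\hat z=j,\,B)\le\frac{C\log k}{k}e^{Crn}\sqrt{\mathbb P(B)}+k^{-20},\tag{5}$$

$$\mathbb P(\hat z=j,\,Q>x)\le\frac{C\log k}{k}e^{Cn-cx}+k^{-20}.\tag{6}$$

*Proof.* Let $A$ be the matrix that defines $Q$ in Lemma 2, and put

$$Q'=n+\|\zeta\|^2+\operatorname{tr}(Z'AZ'^\top)+r^{-2}\|Z'u_j\|^2 .$$

Then $Q'$ has the form in (F3), and $Q\le2Q'+22\|g_j\|^2$. Both $Y$ and $Q'$ are determined by $(\zeta,Z')$, which is independent of $g_j$. Moreover, $G_j=bg_j+Z'u_j$ with $|b-1|\le r$ and $\|Z'u_j\|\le r\sqrt{Q'}$.

If $\hat z=j$, then $\|G_j\|\le\|Y\|+\|R_z\|\le C\sqrt{Q'}+r\|g_j\|$. It follows that $\|g_j\|^2$, $\|G_j\|^2$, and $Q$ are all at most $CQ'$. So on $\{\hat z=j\}\cap\mathcal G$, the vector $G_j$ lies in

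$$\Big\{g:\ \|g\|^2\le CQ',\ \ \mu(Y,\|Y-g\|)\le\frac{C\log k}ke^{CrQ'}\Big\}.$$

This set is determined by $(\zeta,Z')$. By the definition of $\mu$, its standard Gaussian measure is at most $Ce^{CrQ'}(\log k)/k$. Thus (F2) gives

$$\mathbb P(\hat z=j,\,\mathcal G\mid\zeta,Z')\le\frac{C\log k}{k}e^{CrQ'} .$$

Cauchy–Schwarz and (F3) now yield (5). Taking $B=\{Q'>x/C\}$ yields (6). ∎

## Appendix B. Proofs for Section 4.1

Both proofs use the bound $|\langle u,X^\top PR_j\rangle|\le\|Z\Sigma_z^{1/2}u\|\,\|R_j\|$ for unit vectors $u$.

### B.1 Proof of Proposition 1

We first show that $\mathbb P(\hat z=j)\le k^{-1-c}$ for $j\ne z$. Choose $\tau>0$ so small that

$$\frac{1+2\tau}{1-\tau}\,\bar\sigma\le\bar\sigma^{(1+a/2)/(1+a)} .$$

Let $B$ be the event that at least one of the following fails:

$$\|\zeta\|\le(1+\tau)\sigma\sqrt n,\qquad 1-\tau\le\frac{\|Y\|}{\sqrt{(1+\sigma^2)n}}\le2,\qquad \|Z'u_z\|,\|Z'u_j\|\le2r\sqrt n .$$

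Then $\mathbb P(B)\le e^{-cn}$, with $c$ independent of $r$. For small $r$, (5) gives $\mathbb P(\hat z=j,B)\le k^{-1-c}$.

Outside $B$, the event $\hat z=j$ implies

$$\|Y-g_j\|\le\|\zeta\|+\|Zu_z\|+\|Zu_j\|\le\|\zeta\|+4r\sqrt n+2r\|g_j\| .$$

Since $\|g_j\|\le\|Y\|+\|Y-g_j\|$, for small $r$ we get $\|Y-g_j\|\le(1+2\tau)\sigma\sqrt n$. The angle between $g_j$ and $Y$ is then acute, with sine at most $\bar\sigma^{(1+a/2)/(1+a)}$. As $g_j$ is independent of $Y$, (F4) bounds the probability of this by $Ck^{-1-a/2}$. This proves the claim.

Summing over $j\ne z$ gives $\mathbb P(\hat z\ne z)\le k^{-c}$. Now replace $\mathbf 1\{\hat z=j\}$ by $\mathbf 1\{z=j\}$ in the definition of $F_j^{(n)}$. By (F3) and averaging over $z$, this changes the drift by at most $Ck^{-1-c}\log k$. The new drift is $-k^{-1}K_{j,n}(\theta_j-\theta_j^*)$, where $K_{j,n}=\mathbb E[X^\top PX/n\mid z=j]$ lies between $\Sigma_j/\kappa$ and $\Sigma_j$. ∎

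### B.2 Proof of Proposition 2

Let $E=\{Q>(\log k)/20\}$. On $\mathcal G\cap E^c$, (4) gives $D\le C\sqrt n\,k^{-1/(2n)}$. Hence, by (F3), for any unit vector $u$,

$$\frac1n\mathbb E\big[\mathbf 1\{\hat z=j\}\|Z\Sigma_z^{1/2}u\|D\big]\le C\log k\,\Big(k^{-1/(2n)}\mathbb P(\hat z=j)+\mathbb P(\hat z=j,E)\Big)+Ck^{-10}.$$

For $z\ne j$, (5) and (6) bound the right side by

$$\frac{C\log^2k}{k}\Big(e^{Crn}k^{-1/(2n)}+e^{Cn}k^{-c}\Big).$$

The hypotheses give $e^{Crn}\le k^{1/(8n)}$, $C\log^2k\le k^{1/(4n)}$, and $n=o(\log k)$. So this is at most $\frac12k^{-1-c/n}$.

For $z=j$, use $\mathbb P(\hat z=j)\le1$ and $\mathbb P(E)\le e^{Cn}k^{-c}$ to get the bound $\frac12k^{-c/n}$. This label has probability $1/k$, so averaging over $z$ completes the proof. ∎

## Appendix C. Proofs for Section 4.2

### C.1 Proof of Proposition 3

The quantity to be bounded is the average over $z$ of $\frac1n\mathbb E\langle X\theta_{\hat z},PR_{\hat z}\rangle$.

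**Step 1: A wrong center wins.** Define an acute angle $\vartheta$ by $\sin\vartheta=\bar\sigma^{1+a/2}$. Then $\cos\vartheta>(1+\sigma^2)^{-1/2}$, so

$$2+\sigma^2-2\sqrt{1+\sigma^2}\cos\vartheta<\sigma^2.$$

By the law of cosines and continuity, there is $c_1>0$ with the following property. Suppose that $|\|Y\|^2/n-1-\sigma^2|\le c_1$, that $|\|x\|^2/n-1|\le c_1$, and that the angle between $x$ and $Y$ is at most $\vartheta$. Then $\|Y-x\|^2\le(\sigma^2-4c_1)n$.

The condition on $Y$ holds with probability $1-o(1)$, and we assume it. By (F4) and $n\le(1-a)n^*$,

$$\mu\big(Y,\sqrt{(\sigma^2-4c_1)n}\big)\ge cn^{-1/2}k^{-(1-a)(1+a/2)}\ge k^{-1+a/3}.$$

Let $\tau$ be a constant that is small compared with $c_1$, and let $r$ be small compared with $\tau^2$. Define $t=t(Y)$ by $\mu(Y,t)=e^{\tau^2n}/k$. The last display gives $t^2\le(\sigma^2-4c_1)n$. By (F1) and $n\ge a\log k$, also $t\ge c\sqrt n$, with $c$ independent of $\tau$.

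Lemma 2 and (F3) show that $D\le t$ with probability $1-o(1)$. Since $R_z\sim N(0,(\sigma^2+\|u_z\|^2)I)$, we also have $\|R_z\|>t$ with probability $1-o(1)$. On these events $\hat z\ne z$.

**Step 2: The winner is pushed outward.** Let

$$S=\{x\in B(Y,t):\langle x,Y-x\rangle\le\tau n\}.$$

For $x\in S$,

$$\|x\|^2=\|Y\|^2-\|Y-x\|^2-2\langle x,Y-x\rangle\ge(1+2c_1)n,$$

and $\|Y-(1-\tau)x\|^2\le t^2+C\tau^2n$.

By the first inequality, the map $x\mapsto(1-\tau)x$ multiplies the Gaussian measure of $S$ by at least

$$(1-\tau)^ne^{(\tau-\tau^2/2)(1+2c_1)n}\ge e^{(2c_1\tau-C\tau^2)n}.$$

By the second, the image lies in $B(Y,(1+C\tau^2)t)$. A dilation about $Y$ shows that this ball has measure at most $e^{C\tau^2n}\mu(Y,t)$. Hence $\int_S\varphi\le e^{-c_1\tau n}/k$.

Given $Y$, each $G_l$ with $l\ne z$ has law $N(b_lY,\omega_l^2I)$ with $b_l=O(r)$ and $\omega_l=1+O(r)$. By (F2) and a union bound, one of them lies in $S$ with probability at most $e^{Crn-c_1\tau n}=o(1)$. Together with Step 1, this gives $\langle G_{\hat z},R_{\hat z}\rangle\ge\tau n$ with probability $1-o(1)$.

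**Step 3: Taking expectations.** Always $\|R_{\hat z}\|\le\|R_z\|$ and $\|G_{\hat z}\|\le\|Y\|+\|R_z\|$. So by Cauchy–Schwarz, events of probability $o(1)$ contribute $o(1)$ to the normalized expectation. Also $X\theta_{\hat z}-G_{\hat z}=Z(\Sigma_z^{1/2}\theta_z^*-e_z)$ contributes $O(r)$. By (F5),

$$\frac1n\mathbb E\langle X\theta_{\hat z},PR_{\hat z}\rangle\ge\frac\tau\kappa-Cr-o(1)\ge c .\qquad∎$$

### C.2 Proof of Proposition 4

The label $z=1$ contributes $O(1)$ to $k\langle\theta_1,F_1^{(n)}\rangle$, so fix $z\ge2$. Then $v_l=\theta_l$ and $G_l=X\theta_l$, and we may take $r=2\epsilon$. Write $\delta=c\epsilon$ for the radius in the proposition, and put $\rho=k^{-1/n}$.

By (2), $n\ge\sqrt{\log k}$. We can make $r$, $\rho$, $\delta/\epsilon$, and $n/\log k$ smaller than any given constant. In particular, every factor $e^{Cn}$ below is at most $k^{1/100}$.

**Step 1: Localization.** Let $T=C_2\rho\sqrt n$, and define

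$$\mathcal T=\{(1+\sigma^2/2)n\le\|Y\|^2\le2(1+\sigma^2)n\},\qquad E=\mathcal T\cap\{\|R_1\|\le T\}.$$

Since $\mathbb P(\mathcal T^c)\le e^{-cn}$, (5) and (6) show that $\mathbb P(\hat z=1,\mathcal T^c)$ and $\mathbb P(\hat z=1,Q>Cn)$ are $O((\log k)/k)$. Fix $C_2$ so large that (4) gives $D\le T$ on $\mathcal G\cap\{Q\le Cn\}$, and (F1) gives $\mu(Y,T)\ge1/k$ on $\mathcal T$. Then take $\rho$ small enough that $T\le c\sqrt n$. We obtain

$$\mathbb P(\hat z=1,E^c)\le C(\log k)/k.$$

Given $Y$, we have $G_1\sim N(bY,\omega^2I)$ with $b=O(\delta)$ and $\omega=1+\epsilon+O(\delta)$. Let $\phi$ be this density. By (F1), $\mathbb P(E\mid Y)\le e^{Cn}/k$. Therefore (F3) and (F5) give

$$\frac1n\mathbb E[\mathbf 1\{\hat z=1\}\langle G_1,PR_1\rangle]=\frac pn\mathbb E[\mathbf 1_E\mathbf 1\{\hat z=1\}\langle G_1,R_1\rangle]+O\Big(\frac{\log^2k}k\Big).\tag{7}$$

**Step 2: Decoupling the competitors.** Embed $\mathbb R^d$ in $\mathbb R^{d+1}$. Let $\bar Z=[Z,\zeta/\sigma]$ and $v_0=(e_z,\sigma)$, so that $Y=\bar Zv_0$. Let $\Pi$ now project onto the span of $v_0$, $v_1$, and the left singular vectors of $U$ with singular value above $k^{1/4}$. Its rank is at most $r^2\sqrt k+2$.

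Let $W$ be the orthogonal complement of $\operatorname{span}(v_0,v_1)$ in the range of $\Pi$. Let $\mathcal H$ be generated by $Y$ and the restriction of $\bar Z$ to $W$. Given $\mathcal H$, the vector $G_1$ still has density $\phi$.

Call $l\ge2$ *regular* if $\|\Pi e_l\|\le r$. At most $3\sqrt k$ indices are irregular, and $z$ is one of them. For regular $l$, write $\Pi v_l=b_lv_1+f_l$ with $f_l\in\operatorname{span}(v_0)\oplus W$. Then $|b_l|,\|f_l\|\le Cr$, and

$$G_l=m_l+b_lG_1+\bar Z\tilde v_l,\qquad m_l=\bar Zf_l,\quad\tilde v_l=(I-\Pi)v_l.$$

Here $m_l$ is $\mathcal H$-measurable, $\|\tilde v_l-e_l\|\le2r$, and the family $(\bar Z\tilde v_l)$ is independent of $(\mathcal H,G_1)$.

Let $L$ be the $\mathcal H$-measurable set of regular $l$ with $\|m_l\|\le\sqrt n$. Define

$$p_l=\mathbb P(\|R_l\|\le\|R_1\|\mid\mathcal H,G_1),\qquad h=\prod_{l\in L}(1-p_l).$$

We claim that

$$\mathbb E\big[\mathbf 1_E\,|\mathbb P(\hat z=1\mid\mathcal H,G_1)-h|\big]\le C/k.\tag{8}$$

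First we remove the competitors outside $L$. Every $v_l$ with $l\ge2$ is at distance at least $c$ from $\operatorname{span}(v_0,v_1)$. By (F1), the irregular indices therefore contribute at most $3\sqrt k\,(e^{Cn}/k)^2\le1/k$ to (8). For regular $l$, we have $\mathbb P(\|m_l\|>\sqrt n)\le e^{-cn/r^2}$, and $p_l\le e^{Cn}/k$ on $E$. So the regular indices outside $L$ contribute at most $k\,e^{-cn/r^2}(e^{Cn}/k)^2\le1/k$.

For the indices in $L$ we use the interpolation behind Slepian's inequality [Sle62]. Let $\Gamma$ be the Gram matrix of $(\tilde v_l)_{l\in L}$. Since $\|\Gamma\|\le(1+k^{1/4})^2$ and $\operatorname{tr}\Gamma\le2k$,

$$\sum_{l,m}|\Gamma_{lm}|\le k\|\Gamma\|_F\le Ck^{7/4}.$$

Condition on $(\mathcal H,G_1)$ in $E$. We need the probability that each $\bar Z\tilde v_l$ avoids a fixed ball $B_l$ of radius at most $T$. For $0\le\lambda<1$, let $\Phi_\lambda$ be the centered Gaussian density with covariance $(\lambda\Gamma+(1-\lambda)\operatorname{diag}\Gamma)\otimes I_n$. The avoidance probability under $\Phi_\lambda$ equals $h$ at $\lambda=0$ and tends to the true value as $\lambda\to1$. Moreover,

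$$\partial_\lambda\Phi_\lambda=\sum_{l<m}\Gamma_{lm}\,\nabla_l\cdot\nabla_m\Phi_\lambda .$$

Integrate over $\prod_lB_l^c$ and apply the divergence theorem in the variables $l$ and $m$. The $(l,m)$ term is at most $|\Gamma_{lm}|$ times the product of the areas of $\partial B_l$ and $\partial B_m$, times the supremum of the $(l,m)$ marginal density.

That density is at most $1$, since its covariance is within $O(r)$ of the identity. Each area is at most $(n/T)(CT/\sqrt n)^n\le e^{Cn}/(\rho k)$. The interpolation error is thus at most $e^{Cn}\rho^{-2}k^{-1/4}$, where $\rho^{-2}=k^{2/n}$. Multiplying by $\mathbb P(E)\le e^{Cn}/k$ gives at most $1/k$, which proves (8).

**Step 3: The drift points outward.** Fix $\mathcal H$ with $\mathcal T$ holding. Use $R=Y-G_1$ as the variable, and put $t=\|R\|$ and $J=\langle Y,R\rangle$. Then $\langle G_1,R_1\rangle=J-t^2$. Define

$$\psi(R)=\phi(Y-R)\,h,\qquad \mathcal I[f]=\int_{\|R\|\le T}f\psi\,dR,\qquad\Lambda=\sum_{l\in L}\frac{p_l}{1-p_l}.$$

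Let $\phi_l$ be the density of $N(0,\|\tilde v_l\|^2I)$. For $l\in L$,

$$p_l=t^n\int_{\|x\|\le1}\phi_l\big(Y-tx-m_l-b_l(Y-R)\big)\,dx .$$

The argument of $\phi_l$ has norm $O(\sqrt n)$, so $\|\nabla\log\phi_l\|=O(\sqrt n)$ there. Hence $\langle R,\nabla\log p_l\rangle\ge n-Ct\sqrt n\ge n/2$. The component of $\nabla\log p_l$ orthogonal to $R$ comes only from the term $b_lR$, so it has norm $O(r\sqrt n)$.

Let $V=t^2Y-JR$, which is orthogonal to $R$. Since

$$\nabla\log\psi=\frac{(1-b)Y-R}{\omega^2}-\sum_{l\in L}\frac{p_l}{1-p_l}\nabla\log p_l,$$

we obtain

$$\langle R,\nabla\log\psi\rangle\le n-\frac n2\Lambda,\qquad \langle V,\nabla\log\psi\rangle=t^2\|Y\|^2-J^2+O\big(rnt^2(1+\Lambda)\big).\tag{9}$$

We apply the divergence theorem on the ball to three fields.

- The field $t^2R\psi$ has nonnegative outward flux, and $\operatorname{div}(t^2R)=(n+2)t^2$. By (9), $\mathcal I[t^2\Lambda]\le5\,\mathcal I[t^2]$.
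- The field $JV\psi$ has zero flux, and $\operatorname{div}(JV)=t^2\|Y\|^2-nJ^2$. Since $|J|\le C\rho n$, (9) and the previous bound give $\mathcal I[J^2]\le C(1+\rho n)\,\mathcal I[t^2]$.
- The field $V\psi$ has zero flux, and $\operatorname{div}V=-(n-1)J$. Hence $(n-1)\mathcal I[J]\ge(\|Y\|^2-Crn)\,\mathcal I[t^2]-\mathcal I[J^2]$.

Because $\|Y\|^2\ge(1+\sigma^2/2)n$, these bounds give $\mathcal I[J]\ge(1+\sigma^2/4)\,\mathcal I[t^2]$. Averaging over $\mathcal H$,

$$\mathbb E[\mathbf 1_Eh\,\langle G_1,R_1\rangle]\ge\frac{\sigma^2}4\,\mathbb E[\mathbf 1_Eh\,\|R_1\|^2].\tag{10}$$

**Step 4: The long center is flooded.** For $l\notin\{1,z\}$, both $\langle v_l,v_0\rangle$ and $\langle v_l,v_1\rangle$ are $O(\delta)$. Given $(Y,G_1)$ in $E$, the vector $G_l$ is therefore Gaussian with mean of norm $O(\delta\sqrt n)$ and covariance $(1+O(\delta))I$. By (F2), its density on $B(Y,T)$ is at most $e^{C_3\delta n}\varphi$ for a constant $C_3$.

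On $\mathcal T$, define $t_0\le T$ by $\mu(Y,t_0)=e^{-C_3\delta n}/(2k)$. Since $h\ge1-\sum_{l\notin\{1,z\}}p_l$, we get

$$\mathbb E[h\mid Y,G_1]\ge\tfrac12\qquad\text{whenever }\|R_1\|\le t_0 .$$

Every $x\in B(Y,T)$ has $\|x\|^2\ge(1+\sigma^2/3)n$, so

$$\log\frac{\phi(x)}{\varphi(x)}=\epsilon(\|x\|^2-n)+O\big((\epsilon^2+\delta)n\big)\ge\frac{\sigma^2\epsilon n}4 .$$

Finally, (F1) gives $\mu(Y,c\rho\sqrt n)\le e^{-n}/(4k)\le\mu(Y,t_0)/2$. Integrating over the shell $c\rho\sqrt n\le\|R_1\|\le t_0$ yields

$$\mathbb E[\mathbf 1_Eh\,\|R_1\|^2]\ge\frac{c\rho^2n}{k}\,e^{(\sigma^2\epsilon/4-C_3\delta)n}\ge\frac{c\rho^2n}k\,e^{\sigma^2\epsilon n/5}.\tag{11}$$

On $E$ we have $|\langle G_1,R_1\rangle|\le Cn$. Combining (7), (8), (10), and (11), and averaging over $z$, gives

$$k\langle\theta_1,F_1^{(n)}(\theta)\rangle\ge c\,k^{-2/n}e^{\sigma^2\epsilon n/5}-C\log^2k .$$

By (2), the right side is at least $e^{\sigma^2\epsilon n/6}$. ∎

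## Appendix D. Uniform deviation of the drift

We prove Lemma 1 by applying the VC argument of [SXY22, Appendix B.2] to the level sets of the updates. Two known results are used.

- Any $m\ge p$ polynomials of degree at most two in $p\ge2$ variables have at most $(100m/p)^p$ sign patterns [Mat02, Theorem 6.2.1].
- For independent $W_i$ and a binary function class of VC dimension $V$, we have $\mathbb E\sup_f|\sum_iw_i(f(W_i)-\mathbb Ef(W_i))|\le C(V\sum_iw_i^2)^{1/2}$ [SXY22, Appendix B.2.2].

Fix $j$. For a unit vector $u$, let

$$f_i=\mathbf 1\{\hat z_i(\theta)=j\}\,\frac1{n_i}\langle X_iu,P_i(y_i-X_i\theta_j)\rangle .$$

For $x>0$, the event $\{f_i>x\}$ is determined by the signs of $k$ quadratic polynomials in the $p=dk+d+1$ parameters $(\theta,u,x)$. If $m\ge p$ datasets are shattered, then $2^m\le(100mk/p)^p$. So the VC dimension is $O(dk\log k)$.

The second result, McDiarmid's inequality, and a union bound over $j$ now give, with probability at least $1-e^{-d}$,

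$$\sup_{j,\theta,u,x}\Big|\sum_iw_i\big(\mathbf 1\{f_i>x\}-\mathbb P(f_i>x)\big)\Big|\le C\nu.\tag{12}$$

Replacing $u$ by $-u$ covers the events $\{f_i<-x\}$.

Clip each $f_i$ to $[-\ell,\ell]$, where $\ell=C\log(e/\nu)$. Integrating (12) over $x\in(0,\ell)$ bounds the deviation of the clipped sum by $C\nu\ell$.

It remains to bound the effect of clipping. For fixed parameters, $\mathbb P(|f_i|>x)\le Ce^{-cx}$, so clipping changes each mean by at most $C\nu$. By (12), the set $S=\{i:|f_i|>\ell\}$ holds at most $C\nu N$ data points, uniformly in the parameters. Let $[X_S,y_S]$ stack their rows. Clipping changes the empirical sum by at most $C\|[X_S,y_S]\|^2/N$.

Given the labels, the rows are independent Gaussian vectors with covariance at most $CI$. Any fixed $m$ of them form a matrix of squared norm at most $C(m+d+x)$, with probability at least $1-2e^{-x}$. Take $m=\min\{N,\lceil C\nu N\rceil\}$ and $x=d+m\log(eN/m)$, and apply a union bound over sets of rows. Since $d\le\nu^2M\le\nu N$, this gives $\|[X_S,y_S]\|^2\le CN\nu\log(e/\nu)$ with probability at least $1-2e^{-d}$.

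The total deviation is at most $C\nu\log(e/\nu)=C\xi/k$. ∎
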